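# Minimum Source Set on Trees: Non-progressive Diffusion Is Hard Without Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-progressive diffusion, a node is active exactly when enough of its neighbors were active one step earlier. Minimum Source Set asks for the fewest initial nodes that make a target set permanently active. It has been used to select queries in active learning for networked data. Its progressive counterpart is easy on trees, and whether the same holds here has been open since 2011.

We prove that the problem is NP-complete on trees of maximum degree four. On trees of maximum degree three we solve it in time $n^{O(\log n)}$, so the degree bound is sharp unless NP has quasi-polynomial algorithms.

The hardness comes from a simulation of arbitrary monotone circuits by trees. If previously labeled nodes start active for free, every network can be converted into a tree of maximum degree four whose optimum is exactly twice the original one. Without such nodes, we give a 3-approximation on all trees with positive thresholds. Once zero thresholds are allowed, approximation on trees within $2^{\log^{1-\varepsilon}n}$ is NP-hard.

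**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Non-progressive model, Target set selection, Active learning, Trees

## 1. INTRODUCTION

A label bought at one node of a network is useful because its information spreads. Yang, Tang, Xu and Xing [18] observed that beliefs can move back and forth during message passing. They therefore modeled the spread by non-progressive diffusion and reduced the choice of queries to the following problem.

*Definition 1.* **Minimum Source Set.** We are given an undirected graph $G=(V,E)$, integer thresholds $1\le t(v)\le d(v)$, a set $V_L$ of labeled nodes, and a target set $V_T$. For $V_S\subseteq V\setminus V_L$, let $f_0$ be the indicator of $V_S\cup V_L$, and let

$$f_{\tau+1}(v)=1\iff \sum_{u\in NB(v)}f_\tau(u)\ge t(v). \tag{1}$$

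We call $V_S$ a *source set* if $f_\tau(v)=1$ for all $v\in V_T$ and all large $\tau$. The goal is a source set of minimum size. That size is denoted by $\mathrm{opt}$.

Here $NB(v)$ is the neighborhood of $v$, $d(v)$ is its degree, and $n=|V|$. The problem of [18] is the case $V_L=\emptyset$. A nonempty $V_L$ describes a later round of querying, in which earlier labels cost nothing.

We call the case $V_L=\emptyset$, $V_T=V$ the *standard* problem. It is also known as non-monotone target set selection.

The problem is NP-hard on general graphs, and the approximation guarantee of [18] depends on the maximum degree. Trees are the first place to look for something better. On a tree, belief propagation is exact, and an optimal source set for progressive diffusion can be found efficiently [6].

Ben-Zwi, Hermelin, Lokshtanov and Newman [5] asked whether the standard problem is tractable on trees. Baste, Ehard and Rautenbach [3] proved that it is when every threshold is $0$, $1$ or the degree. The general question was raised again in [15].

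The answer is negative unless P = NP. Although only one edge joins two parts of a tree, that edge can carry a new bit at every step. We build subtrees that act as clocks and use them to pass the wires of a circuit through a single path, one after another.

Our contributions are as follows.

- **Simulation.** With labeled nodes, every instance reduces to a tree of maximum degree four whose optimum is exactly twice as large (Theorem 1 and Corollary 1).
- **NP-hardness.** The standard problem is NP-complete on trees of maximum degree four. With strict majority thresholds, it is NP-complete on trees of maximum degree five (Theorem 2).
- **The degree bound.** On trees of maximum degree three, every instance can be solved in time $n^{O(\log n)}$ (Theorem 3).
- **Approximation.** On every tree we find a source set of size at most $3\,\mathrm{opt}+2|V_L|$ (Theorem 4). If zero thresholds are allowed, the standard problem on trees is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ (Theorem 5).

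**Organization.** Section 2 collects basic properties of the model. Section 3 describes the reduction and the algorithms, and Section 4 analyzes them. Section 5 reviews earlier work, and Section 6 concludes. One proof is deferred to the appendix.

## 2. MODEL

### 2.1 Non-progressive Diffusion

A node $v$ is *on* at time $\tau$ if $f_\tau(v)=1$, and *off* otherwise. Its *history* is the sequence of its states, and its *type* is the pair $(d(v),t(v))$. It *flips* at time $\tau\ge2$ if $f_\tau(v)\ne f_{\tau-2}(v)$. Rule (1) is monotone, so adding sources never decreases any state.

The first lemma is classical [11, 13].

LEMMA 1. *For all $\tau\ge12|E|$, we have $f_{\tau+2}=f_\tau$.*

PROOF. Put

$$\mathcal E_\tau=-\sum_v\sum_{u\in NB(v)}f_\tau(v)f_{\tau-1}(u)+\sum_v\big(t(v)-\tfrac12\big)\big(f_\tau(v)+f_{\tau-1}(v)\big).$$

This quantity lies in $[-2|E|,4|E|]$, and

$$\mathcal E_{\tau+1}-\mathcal E_\tau=-\sum_v\big(f_{\tau+1}(v)-f_{\tau-1}(v)\big)\Big(\sum_{u\in NB(v)}f_\tau(u)-t(v)+\tfrac12\Big).$$

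Each flip lowers it by at least $1/2$, so there are at most $12|E|$ flips. After a time with no flip, there are no more. □

A *trap* is an edge both of whose ends have threshold equal to degree.

LEMMA 2. *If both ends of a trap are off simultaneously, they stay off. If $V_T=V$, every source set keeps both ends of every trap on at all times.*

PROOF. If one end is off at time $\tau$, the other is off at time $\tau+1$. Iterating this gives both statements. □

### 2.2 Phases

Let $V^0,V^1$ be the two color classes of a tree. For $c\in\{0,1\}$, *phase $c$* consists of the states of $V^c$ at even times and of $V^{1-c}$ at odd times.

By (1), phase $c$ depends only on the initial states in $V^c$. By Lemma 1, each node is eventually constant within each phase. Thus $V_S$ is a source set exactly when every target is eventually on in both phases.

## 3. ALGORITHMS

We first construct the clocks and use them to turn a circuit into a tree. We then give two algorithms for finding source sets.

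### 3.1 Clocks

A *module* is a rooted tree with thresholds and labeled nodes, whose root is joined to one outside node, the *host*. Degrees include this edge. Nodes of $V_S$ inside a module are its *extra sources*. Every statement about a module below holds for **every** history of its host, so it remains valid when the module is placed in a larger tree.

A *word of horizon $T$* is a binary sequence $w(0),w(1),\dots$ with $w(\tau)=1$ for $\tau\ge T$. A *change* is an index $\tau$ with $w(\tau)\ne w(\tau+1)$. A *gap* is a maximal interval of zeros. We write $\beta^a w$ for $w$ preceded by $a$ copies of the bit $\beta$.

LEMMA 3. *Let $w$ have horizon $T\ge1$ and $r$ changes. There is a module $M(w)$ with at most $3(3T)^r$ nodes, all of type $(1,1)$ or $(3,2)$, with the following property. Without extra sources, its root has history $w$ and all its nodes are on from time $T$.*

PROOF. We use induction on $r$. If $r=0$, take a root with two leaves and label all three nodes.

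Otherwise write $w=\beta^aw'$, where $w'$ starts with $\bar\beta=1-\beta$ and $1\le a\le T$. Take a path of $2a-1$ nodes of threshold 2, rooted at its middle. Give its nodes the *positions* $1,2,\dots,a,\dots,2,1$. Label all of them if $\beta=1$, and none if $\beta=0$.

Attach two copies of $M(w')$ to each node of position 1. Attach one copy of $M(\bar\beta^{\,j-1}w')$ to each non-root node of position $j\ge2$. These words have horizon $T$ and $r-1$ changes. Every path node now has type $(3,2)$, so it adopts any state shared by two of its neighbors.

We show by induction on time that a node of position $j$ has history $\beta^jw'$. This is true at time 0.

- If $1\le\tau<j$, both of its path neighbors have state $\beta$ at time $\tau-1$.
- If $\tau\ge j$, both of its children have state $w'(\tau-j)$ at time $\tau-1$.

Hence the root has history $w$, and every history has horizon $T$. We used $2a$ smaller modules and $2a-1$ new nodes, which gives the size bound. □

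This construction is exponential in the number of changes, and an extra source can corrupt it. Nodes of degree four remove both defects.

LEMMA 4. ***Clocks.*** *Let $w$ have horizon $T$ and at most $m$ gaps, and let $h\ge0$. In time polynomial in $T$, $m$ and $2^h$, one can build a module, called a clock for $w$, such that:*

*(a) With fewer than $2^h$ extra sources, the root has state $w(\tau)$ at every time $\tau\ge m+h$.*

*(b) Without extra sources, the root is off whenever $w(\tau)=0$, and every node is eventually on forever.*

*(c) All nodes have type $(1,1)$, $(3,2)$ or $(4,3)$, and those of type $(4,3)$ are unlabeled.*

PROOF. A *voter* is an unlabeled node with three children and threshold 3. Regardless of its parent, it is on after a step at which all three children are on. It is off after a step at which at least two children are off.

*Step 1: $h=0$.* If $w$ has at most two gaps, it has at most four changes, and we use Lemma 3.

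Suppose $w$ has $g\ge3$ gaps. Divide the gaps of the shifted word $\tau\mapsto w(\tau+1)$ into three classes as evenly as possible. Let $w_i$ vanish exactly on the gaps outside class $i$. Place a voter above recursively built clocks for $w_1,w_2,w_3$.

If $w(\tau+1)=1$, all three words equal 1 at $\tau$. If $w(\tau+1)=0$, two of them equal 0 at $\tau$. Voters are off at time 0. By induction, in a construction of depth $\delta$ the root is off whenever $w(\tau)=0$, and it is on whenever $w(\tau)=1$ and $\tau\ge\delta$. All words end in ones, so all nodes are eventually on.

Each $w_i$ has at most $g-\lfloor g/3\rfloor\le4g/5$ gaps. The depth is therefore at most $m$ and is $O(\log (m+1))$, so the size is polynomial.

*Step 2: general $h$.* Take $3^h$ copies of the Step 1 clock for $\tau\mapsto w(\tau+h)$. Join them by a complete ternary tree of voters, in which the roots of the copies have height 0. Assign the word $\tau\mapsto w(\tau+h-j)$ to the nodes of height $j$.

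Without extra sources, the induction of Step 1 gives (b). It also shows that the root is on whenever $w(\tau)=1$ and $\tau\ge m+h$. By monotonicity, the latter remains true with extra sources.

Call a copy *bad* if it contains an extra source, and call a voter *bad* if at least two of its children are bad. A bad node of height $j$ has at least $2^j$ extra sources in its subtree, so the root is not bad. By induction on $j$, a node of height $j$ that is not bad is off at every time $\tau\ge j$ at which its word vanishes. This proves (a). Property (c) holds by construction. □

### 3.2 Reduction

Let $C$ be a circuit of AND and OR gates with fan-in two. Number its inputs $1,\dots,p$ and its gates $p+1,\dots,q$ in topological order, with output gate $q$. Let $\mathrm{opt}(C)$ be the least number of true inputs in a satisfying assignment.

Going through the gates in order, we list *tests*:

- An OR gate $k$ with operands $i,i'$ gives the test $(k,\{i,i'\})$.
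- An AND gate $k$ with operands $i,i'$ gives the tests $(k,\{i\})$ and $(k,\{i'\})$.

A gate is true exactly when the set in each of its tests contains a true index. Denote the tests by $(k_1,I_1),\dots,(k_m,I_m)$.

Let $h$ be least with $2^h>2p$, and set

$$\lambda=m+h,\qquad \ell=\lambda+3,\qquad D=q+\ell+2,\qquad T=\lambda+2mD.$$

Split the times in $[\lambda,T)$ into consecutive intervals $F_1,J_1,\dots,F_m,J_m$ of length $D$. We call $F_j$ a *filling stage* and $J_j$ a *testing stage*. All clocks below use the parameters $T,m,h$, and each is a separate copy.

The tree $G_C$ has the following parts.

**Bus.** This is an unlabeled path $b_1,\dots,b_q$ with thresholds 2. Each inner node has one clock and each end has two. The gaps of these clocks are $J_1,\dots,J_m$.

**Input registers.** For $i\le p$, register $i$ is an unlabeled edge $r_{i,1}r_{i,2}$ with thresholds 1.

**Gate registers.** For $i>p$, register $i$ is a path $r_{i,1},\dots,r_{i,\ell}$ of labeled nodes. Its last node is a leaf of threshold 1. Every other node has threshold 2 and a clock whose gaps are the stages $J_j$ with $k_j=i$. There is one exception: $r_{q,\ell-1}$ has no clock. Thus $r_{q,\ell-1}r_{q,\ell}$ is a trap.

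**Ports.** For each $i\le q$, an unlabeled node $\pi_i$ of threshold 3 has four neighbors:

- the bus node $b_i$;
- the register node $r_{i,1}$;
- a *selector*, which is a clock whose gaps are the stages $J_j$ with $i\notin\{k_j\}\cup I_j$;
- an *alarm*, which is a clock for the word $0^T111\cdots$.

```
   ... --- b_(i-1) ---- b_i ---- b_(i+1) --- ...
                         |
          selector --- port i --- alarm
                         |
                      r_(i,1) --- r_(i,2) --- ...
```

*Figure 1: One branch of $G_C$. The clocks of the bus and the register are omitted.*

All nodes are targets. The tree has polynomial size and maximum degree four. Its labeled nodes have degree at most three.

The idea is that register $k_j$ loses the support of its clocks during $J_j$. It survives only if the bus connects it to a surviving register in $I_j$. At time $T$ the alarms restart everything except a trap that has gone off.

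### 3.3 Exact Algorithm for Degree Three

Let $K=36\log_2n+44$. A *candidate* is a binary sequence with at most $K$ flips, all before time $12n$. A candidate is determined by its first two entries and its flip times, so there are $n^{O(\log n)}$ of them.

The algorithm assigns a candidate to every node, subject to three conditions: rule (1) holds, labeled nodes start on, and targets end on. It minimizes the number of unlabeled nodes that start on.

To do so, root the tree. For each edge and each pair of candidates at its ends, compute the least cost of a valid assignment to the subtree below. Each instance of (1) involves at most four candidates, so this takes time $n^{O(\log n)}$.

### 3.4 TreeSS

For general trees we relax each phase to a problem without time. A *certificate for phase $c$* consists of node sets $S,R,U$ and an orientation of some edges inside $R$, such that:

1. $V_L\cap V^c\subseteq S\subseteq R\cap V^c$ and $V_T\subseteq U\subseteq R$.
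2. Every $v\in R\setminus S$ has at least $t(v)$ incoming edges.
3. Every $v\in U$ has at least $t(v)$ neighbors in $U$.

The set $U$ plays the role of the extended target set in [18].

A certificate with minimum $|S|$ can be found in polynomial time by dynamic programming. The table at $v$ is indexed by the memberships of $v$ and its parent in $S,R,U$, and by the orientation of the edge between them. Children are merged one at a time while recording the two counts in conditions 2 and 3.

**Algorithm 1: TreeSS**

For each $c\in\{0,1\}$:

1. Find a certificate $(S,R,U)$ for phase $c$ with minimum $|S|$.
2. Set $H=\{v\in R\setminus S:t(v)\ge2\}$ and $S_c=S\cup(H\cap V^c)$.
3. For each $v\in H\cap V^{1-c}$, add $t(v)$ neighbors of $v$ to $S_c$. If $v\in U$, choose them in $U$.

Return $(S_0\cup S_1)\setminus V_L$.

## 4. THEORETICAL ANALYSIS

### 4.1 Correctness of the Reduction

LEMMA 5. *If setting the inputs in $A$ to true satisfies $C$, then $\{r_{i,1},r_{i,2}:i\in A\}$ is a source set of $G_C$.*

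PROOF. Call an index *true* if it has value 1 under this assignment. True input registers are always on. All clocks are correct from time $\lambda$.

Call the last three nodes of a gate register its *tail*. We show that the tail of every true gate is always on.

*Start.* By induction on $\tau\le\lambda$, the node $r_{i,y}$ of a gate register is on at time $\tau$ whenever $y>\tau$. Since $\ell=\lambda+3$, all tails are on through time $\lambda$.

*Filling stages.* While the clocks of a register are on, a tail that is on stays on. The part that is on also grows toward the port by one node per step. During $F_j$, the two clocks of $b_1$ turn it on, and the bus fills in the same way. All selectors are on. Since $D\ge\max(q,\ell)+1$, the bus, the true registers and their ports are all on at the first time of $J_j$.

*Testing stages.* The clocks of every gate register other than $k_j$ stay on, so its tail survives if the gate is true.

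Suppose $k_j$ is true, and choose a true $i\in I_j$. Consider the path formed by register $k_j$, its port, the bus from $b_{k_j}$ to $b_i$, the port $\pi_i$, and register $i$. Its ends have threshold 1. Its inner nodes have threshold at most 2, except for the two ports, whose selectors are on. This path therefore stays on through the first time after $J_j$.

*End.* From time $T$, all clocks are on, including the alarms. The bus fills, and then every port has three neighbors that are on. Each register now fills from its port. The only threshold-2 register node without a clock lies in the tail of the output gate, which is true and has stayed on. The nodes inside the clocks are eventually on by Lemma 4(b). □

For a set $Z$ of unlabeled nodes, let $A(Z)$ be the set of inputs $i$ such that $Z$ meets register $i$, the port $\pi_i$, or the alarm module of $\pi_i$. These parts are disjoint for different inputs, so $|A(Z)|\le|Z|$.

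LEMMA 6. *Suppose $|Z|\le2p$ and $A(Z)$ does not satisfy $C$. In the run with $V_S=Z$, the node $r_{q,\ell}$ is off at all times $\tau\ge T$.*

PROOF. Since $|Z|<2^h$, all clocks are correct from time $\lambda$. Call $i$ *dead* at a given time if $\pi_i$ and all of register $i$ are off.

If $i$ is dead and its alarm is off, then $i$ is dead at the next step. Indeed, its port has at most two neighbors that are on. Its register nodes of threshold 2 have at most one, and those of threshold 1 have none.

An input outside $A(Z)$ is dead at time 0. By Lemma 4(b), it stays dead through time $T$. Similarly, a gate that is dead at a time in $[\lambda,T]$ stays dead through time $T$.

Now let $J_j=[s,s+D)$ and $k=k_j$, and suppose all members of $I_j$ are dead during $J_j$. We claim that $k$ is dead at time $s+D$.

Let $Q$ be the subtree formed by the bus, $\pi_k$ and register $k$, rooted at $r_{k,\ell}$. Consider the times $s+1,\dots,s+D-1$. Every port other than $\pi_k$ is off at these times, because it is dead or because its selector and alarm were both off one step earlier. The clocks of the bus and of register $k$ are off, and so is the alarm of $\pi_k$. The only neighbor of $Q$ that can be on is therefore the selector of $\pi_k$.

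It follows that a non-root node of $Q$ needs two active neighbors in $Q$ in order to be on at the next step. One of them must be a child. The root also needs its only child to be on.

By induction on $y$, a node of height $y$ in $Q$ is off from time $s+2+y$ through time $s+D$. The height of $Q$ is at most $q+\ell=D-2$, which proves the claim.

Evaluate $C$ on $A(Z)$. Each false gate has a test whose set contains only false indices. By induction in topological order, each false gate is dead from the end of that test through time $T$. In particular, $q$ is dead at time $T$, and Lemma 2 applies to its trap. □

*Theorem 1.* **Simulation.** For every monotone circuit $C$,

$$\mathrm{opt}(G_C)=2\,\mathrm{opt}(C).$$

From any source set $Z$ of $G_C$, one can compute in polynomial time a satisfying assignment with at most $|Z|/2$ true inputs.

PROOF. Lemma 5 gives the upper bound, so it suffices to prove the second statement. If $|Z|>2p$, set all inputs to true.

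Otherwise let $Z^c=Z\cap V^c$. The runs with $Z$ and with $Z^c$ agree in phase $c$. Hence $r_{q,\ell}$ is on infinitely often in the run with $Z^c$, and Lemma 6 shows that $A(Z^c)$ satisfies $C$. One of $Z^0,Z^1$ has size at most $|Z|/2$. □

We use two known facts about $\mathrm{opt}(C)$. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}|C|}$ [7]. Deciding whether it is at most $k$ is W[P]-complete with parameter $k$ [1].

COROLLARY 1. *Every instance of Minimum Source Set can be converted in polynomial time into an instance with labeled nodes on a tree of maximum degree four, with exactly twice the optimum. On such trees, the problem is W[P]-hard in the number of sources and NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.*

PROOF. Threshold functions have monotone circuits of polynomial size. Unroll (1), and take the AND of the target states at times $12|E|$ and $12|E|+1$. By Lemma 1, this circuit accepts exactly the source sets.

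If it accepts the empty set, output an edge with both ends labeled. Otherwise eliminate its constants and apply Theorem 1. The hardness statements follow from Theorem 1 and the two facts above. □

### 4.2 NP-hardness

We next remove the labeled nodes.

LEMMA 7. *Let $V_T=V$. For each $u\in V_L$, add a path $g_1g_2g_3g_4$ with thresholds $1,2,2,1$, join $g_2$ to $u$, and raise $t(u)$ by one. The standard problem on the new graph has optimum $\mathrm{opt}+4|V_L|$.*

PROOF. Given a source set of the old instance, add $u,g_2,g_3,g_4$ for every $u\in V_L$. The node $g_2$ is supported by $u$ and $g_3$ at time 0, and by $g_1$ and $g_3$ afterwards. Thus $g_2,g_3,g_4$ are always on, and $g_1$ is on from time 1. Since $g_2$ offsets the raised threshold, the old nodes evolve as before.

Conversely, let $S'$ be a source set of the new instance. Each edge $g_3g_4$ is a trap, so $g_3$ and $g_4$ are always on. This forces $g_2$ to be always on. In particular, $S'$ contains these three nodes. Since $g_2$ is on at time 1, $S'$ also contains $u$ or $g_1$.

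The old nodes evolve under the old thresholds from the initial set $S'\cap V$. By monotonicity, $(S'\cap V)\setminus V_L$ is a source set of the old instance. Its size is at most $|S'|-4|V_L|$. □

*Theorem 2.* **NP-completeness.** The decision version of the standard problem is NP-complete on trees of maximum degree four. It is also NP-complete on trees of maximum degree five with $t(v)=\lfloor d(v)/2\rfloor+1$ at every node.

PROOF. Membership in NP follows from Lemma 1. Computing $\mathrm{opt}(C)$ includes Vertex Cover as a special case. Apply Theorem 1 and then Lemma 7. The labeled nodes of $G_C$ have degree at most three, so the result is a tree of maximum degree four.

For strict majority, make two changes before applying Lemma 7.

First, remove $r_{q,\ell-1}$ from $V_L$. By Lemma 2, this raises the optimum by exactly one.

Second, attach the three-node module $M(111\cdots)$ to every bus node and to every $r_{i,1}$ with $i\le p$, and raise the thresholds of these nodes by one. The new modules are fully labeled and always on, so the optimum does not change.

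All types are now $(1,1)$, $(3,2)$, $(4,3)$ or $(5,3)$, and labeled nodes have one of the first two. Lemma 7 turns the labeled nodes into types $(2,2)$ and $(4,3)$. It adds nodes of types $(1,1)$, $(2,2)$ and $(3,2)$. All of these are strict majority types. □

The budgeted active learning problem of [18] is therefore also NP-hard on these trees, since its value is $n$ exactly when the budget suffices to activate every node.

### 4.3 Degree Three

LEMMA 8. *In every run on a tree of maximum degree three, each node flips at most $36\log_2n+44$ times.*

PROOF. Call a node of type $(3,2)$ a *majority node*. Every other node has $t=1$ or $t=d$, and we call it a *terminal*.

*Majority nodes.* Let $v$ be a majority node. In each of its three branches, take a shortest path to a terminal. If this path has length $j$, the branch has at least $2^j-1$ nodes, so $j\le\log_2n$.

For the analysis, extend each path by a virtual node. It is always on if the terminal has threshold 1, and always off otherwise.

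Any two of the three extended paths form a path $P$ through $v$ with at most $2\log_2n+2$ edges. Every inner node of $P$ has the following property: if its two neighbors on $P$ agree at time $\tau$, it takes their state at time $\tau+1$.

Let $W_\tau$ count the ordered adjacent pairs $(x,y)$ on $P$ with $f_\tau(x)\ne f_{\tau-1}(y)$. Then

$$W_{\tau+1}-W_\tau=\sum_{x\in P}\ \sum_{y\sim_P x}\Big(\mathbf 1[f_{\tau+1}(x)\ne f_\tau(y)]-\mathbf 1[f_{\tau-1}(x)\ne f_\tau(y)]\Big).$$

A virtual node contributes 0, as does an inner node whose two neighbors disagree. An inner node whose neighbors agree contributes $-2$ if it flips at time $\tau+1$, and 0 otherwise. Thus $W_\tau$ never increases.

At every time, some two neighbors of $v$ agree. Each flip of $v$ therefore lowers $W$ by at least 2 on one of the three paths. Since $W_1\le4\log_2n+4$ on each path, $v$ flips at most $K_0=6\log_2n+6$ times.

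*Terminals.* Let $t(x)=1$. Suppose $x$ flips to on at time $\tau+1\ge3$. Then some neighbor $u$ flips to on at time $\tau$. Since $x$ was off at time $\tau-1$, we have $t(u)<d(u)$.

If $t(u)=1$, then $u$ and $x$ keep each other on in this phase forever. This case occurs at most once per phase. Otherwise $u$ is a majority node.

Allowing for a flip at time 2, the node $x$ flips to on at most $3K_0+3$ times. The two directions alternate within each phase, so it flips at most $6K_0+8$ times in total.

The case $t(x)=d(x)$ follows by complementing all states and replacing each threshold $t$ by $d-t+1$. □

*Theorem 3.* **Degree Three.** Minimum Source Set can be solved in time $n^{O(\log n)}$ on trees of maximum degree three, for arbitrary $V_L$ and $V_T$.

PROOF. Every valid assignment of candidates in §3.3 is the run of a source set. By Lemmas 1 and 8, the run of every source set is such an assignment. □

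### 4.4 Approximation Ratio

*Theorem 4.* **Upper Bound.** On every tree, TreeSS returns in polynomial time a source set of size at most $3\,\mathrm{opt}+2|V_L|$. In particular, it is a 3-approximation for every target set when $V_L=\emptyset$.

PROOF. Fix a phase $c$, and consider only states in that phase. Let $V_S^*$ be an optimal source set.

*The optimal run gives a certificate.* Take $S=(V_S^*\cup V_L)\cap V^c$. Let $R$ contain the nodes that are ever on, and let $U$ contain those that are eventually on. Condition 3 holds because the phase becomes constant.

For $v\in R\setminus S$, orient toward $v$ the edges from $t(v)$ neighbors that are on just before $v$ first turns on. Edges point toward strictly later first activations, so no edge receives both directions.

From now on, $(S,R,U)$ denotes the certificate chosen by the algorithm. We have shown that $|S|\le|(V_S^*\cup V_L)\cap V^c|$.

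*Size.* The set $R$ spans a forest, so condition 2 gives $\sum_{v\in R\setminus S}t(v)\le|R|$. Hence $\sum_{v\in H}(t(v)-1)\le|S|$.

Each $v\in H$ adds at most $t(v)\le2(t(v)-1)$ nodes to $S_c$, so $|S_c|\le3|S|$. Summing over the two phases and removing $V_L$ gives the stated bound.

*Correctness.* Start from $S_c$. Every node of $S\cup H$ is on at time 0 or 1. Every other node of $R$ has threshold 1 and an incoming edge. An orientation of a forest is acyclic, so every node of $R$ is on at some time.

Let $A=S_c\cap U$, and suppose $A$ is on at an even time. At the next step, all of $H\cap U\cap V^{1-c}$ is on, by Step 3 of the algorithm. Every other neighbor of $A$ in $U$ has threshold 1, so it is on as well. Condition 3 then turns $A$ on again one step later.

Every node of $U$ with threshold at least 2 lies in $A$ or in $H\cap U\cap V^{1-c}$. All these nodes are therefore always on in this phase.

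Finally, let $v\in U$ have threshold 1, and choose a neighbor $u\in U$. If $t(u)\ge2$, then $u$ keeps $v$ on. If $t(u)=1$, the two nodes keep each other on once $v$ has turned on, which happens because $v\in R$. Thus all of $U\supseteq V_T$ is eventually on. □

By Corollary 1, the term involving $|V_L|$ cannot be dropped unless P = NP. The assumption $t(v)\ge1$ is needed as well.

*Theorem 5.* **Lower Bound.** If threshold 0 is allowed, as in [3], then for every fixed $\varepsilon>0$ the standard problem on trees is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.

The proof is in the appendix.

## 5. RELATED WORK

Kempe, Kleinberg and Tardos [14] studied the selection of influential nodes in threshold models. For progressive diffusion with fixed thresholds, Chen [6] proved strong inapproximability on general graphs and gave an exact algorithm for trees. Ben-Zwi et al. [5] extended tractability to bounded treewidth. Bazgan et al. [4] reduced monotone circuits to progressive target set selection, using a graph that follows the wiring of the circuit. The description of progressive activation by acyclic orientations, used in §3.4, appears in [2].

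For non-progressive diffusion, Fazli et al. [9] studied strict majority thresholds on general graphs, and Yang et al. [18] introduced the version used here for active learning. The closest results on trees are the algorithm of Baste et al. [3] for thresholds in $\{0,1,d(v)\}$ and the algorithm of Soltani, Zehmakan and Hushmandi [15] for a variant in which nodes may be targeted at different times. Both papers leave the standard problem on trees open. For the related $f$-reversible processes [8], Turau [16] recently analyzed paths and asked for extensions to trees.

Several ingredients have earlier sources. Goles and Montealegre [12] used timing to simulate wire crossings in planar majority networks. Our reduction also relies on timing, but it must remove every cycle and withstand adversarially placed sources. Step 2 of Lemma 4 adapts von Neumann's use of replication and voting [17]. Lemma 8 applies the energy method of [11, 13] along short paths, in the spirit of the weighted energy argument of Ginosar and Holzman [10].

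## 6. CONCLUSION

We have answered the question of Ben-Zwi et al. by showing that source selection for non-progressive diffusion is NP-complete on trees. Hardness begins at degree four, unless NP has quasi-polynomial algorithms. When earlier labels are free, a tree can encode the selection problem of any network. When all sources are paid for and thresholds are positive, trees admit a 3-approximation.

Two questions remain open: whether degree three admits a polynomial-time algorithm, and what the best approximation ratio is for the standard problem on trees with positive thresholds.

## APPENDIX

**Proof of Theorem 5.**

PROOF. We modify $G_C$ so that one true input costs about as much as all the labeled nodes together. For this we need clocks whose number of labeled nodes does not depend on the number $B$ of extra sources they tolerate.

*Rising signals.* Let $a\ge3$. Take a node of threshold 2 with two pendant paths of $a-2$ nodes each. Give the far end of each path threshold 0, and the other path nodes threshold 1. Without extra sources, the root of this module is on exactly from time $a-1$.

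Let $\mathrm{Rise}_B(a)$ consist of a root of threshold $B+2$ above $B+2$ such modules. It has no labeled nodes, and all its nodes are eventually on. With at most $B$ extra sources, at least two of the modules are untouched. Hence the root is off at times $1,\dots,a-1$ and on from time $a$, whatever its host does.

*One gap.* To produce the word $1^a0^D111\cdots$ with $a\ge2$, use the labeled path from Lemma 3 with two substitutions:

- Replace each node of position 1, together with its two modules, by $\mathrm{Rise}_B(D+1)$ with its root labeled. This root has history $1\,0^D111\cdots$, as required.
- At each non-root position $j\ge2$, use $\mathrm{Rise}_B(D+j-1)$ as the attached module.

The induction in Lemma 3 uses the module at position $j\ge2$ only at times $\tau\ge j-1\ge1$. It therefore remains valid with at most $B$ extra sources. The resulting module has $2a-1$ labeled nodes.

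*Clocks.* Suppose the gaps of $w$ are $g\ge1$ testing stages. For each gap of $\tau\mapsto w(\tau+1)$, take two copies of the one-gap module. Join all of them to a root of threshold $2g$. At any time, either all children are on or two are off, so the root is correct from time 1.

For a word without gaps, use Lemma 3. For an alarm, use $\mathrm{Rise}_B(T)$.

Build the tree of §3.2 with these clocks and with $\lambda=1$. Its number $N$ of labeled nodes is polynomial in $|C|$ and independent of $B$. Set $B=(3N+4)p$.

*Inputs.* Replace each input register by $\mathrm{Rise}_{N-1}(T)$, with its root in the place of $r_{i,1}$. This adds no labeled nodes.

Choosing the root, its $N+1$ children and its $2N+2$ grandchildren as sources keeps all of them on. The proof of Lemma 5 needs only that $r_{i,1}$ is always on for true inputs and that every input register eventually fills. So there is a source set of size at most $(3N+4)\,\mathrm{opt}(C)\le B$.

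Conversely, let $Z$ be a source set with $|Z|\le B$. Let $A$ be the set of inputs whose registers contain at least $N$ nodes of $Z$. For $i\notin A$, the node $r_{i,1}$ and the alarm of $\pi_i$ are off at times $1,\dots,T-1$. Thus $\pi_i$ is off during every testing stage.

This is the only property of false inputs needed in the proof of Lemma 6. Hence $A$ satisfies $C$, and $|Z|\ge N\,\mathrm{opt}(C)$.

Finally, apply Lemma 7, whose proof also holds with zero thresholds. We obtain a standard instance on a tree of size polynomial in $|C|$, whose optimum satisfies

$$N\,\mathrm{opt}(C)\le\mathrm{opt}\le(3N+4)\,\mathrm{opt}(C)+4N\le11N\,\mathrm{opt}(C).$$

An approximation within $2^{\log^{1-\varepsilon}n}$ on trees would therefore approximate $\mathrm{opt}(C)$ within $2^{\log^{1-\varepsilon/2}|C|}$ for all large circuits. This is NP-hard by [7]. □
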